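# The Power-law Indian Buffet Process from a Single Poisson Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Teh and Görür showed that Bernoulli processes drawn from a stable-beta process with a nonatomic base distribution form a three-parameter Indian buffet process. We give a short, self-contained proof for the whole parameter range $\alpha>0$, $0\le\sigma<1$, $c>-\sigma$. Each atom is treated as a coin, and is tossed until it has had at least $n$ tosses and at least one head. Sorting the atoms by the outcome splits the model into independent finite batches. The posterior, the buffet rules, the joint probability and the size-biased construction can all be read from these batches, without Bayes' rule, Palm calculus or induction on $n$. For $\sigma>0$ the batch sizes also give the power laws, almost surely and with exact constants.

## 1 Introduction

The Indian buffet process (IBP) [1] generates a random binary matrix one row at a time, with rows pictured as customers and columns as dishes. Teh and Görür [2] introduced a version with parameters $\alpha>0$, $0\le\sigma<1$ and $c>-\sigma$. Put

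$$
\alpha_j=\alpha\,\frac{\Gamma(1+c)\,\Gamma(j-1+c+\sigma)}{\Gamma(j+c)\,\Gamma(c+\sigma)},\qquad j\ge1, \tag{1}
$$

so that $\alpha_1=\alpha$. After $n\ge0$ customers have been served, the next one makes the following independent choices:

- A dish already taken by $m\ge1$ customers is taken with probability $\frac{m-\sigma}{n+c}$.
- A $\mathrm{Poisson}(\alpha_{n+1})$ number of new dishes is taken. They are labeled by independent draws from a nonatomic distribution $H$.

The main result of [2] is that this process is infinitely exchangeable, with the stable-beta process as its de Finetti measure, and that it obeys power laws when $\sigma>0$. It comes with formulas for the posterior, the joint probability and a size-biased construction. These statements are not collected into a numbered theorem in [2]. We collect them in Section 3 and prove all of them.

Several proofs of the correspondence are known. Teh and Görür, following Thibaux and Jordan [3], take the posterior from a theorem of Kim [4] on counting processes. James [5] derives it by an exponential change of measure and a disintegration of moment measures, and Beraha, Camerlenghi and Ghilotti [6] use Palm calculus. One can also start from urn schemes and identify their limiting frequencies, as Broderick, Jordan and Pitman [7] do for the two-parameter IBP and Roy [8] does in general. Almost sure power laws with exact constants were obtained in [9] by Poissonizing the number of customers.

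The simplest earlier proof that we know, and the closest to ours, is that of Broderick, Wilson and Jordan [10]. They find the posterior after one observation by marking and thinning a Poisson process. This posterior has fixed atoms, so their theorem also covers priors with fixed atoms, which are updated by Bayes' rule. The theorem is then iterated over the observations [10, Theorem 3.1 and Corollary 3.2]. The size-biased and buffet representations are further results [10, Sections 5 and 6].

Our approach replaces these stages by one decomposition of the joint law. For each $n$ we generate the entire model from independent variables, chosen so that the first $n$ customers reveal some of them and say nothing about the others. No distribution then needs updating, and the only integral evaluated is the beta integral.

The ingredients are known. Marking is classical [11], and we use it for the same purpose as [10]. Dishes are grouped by their binary histories in [1], and the product-Poisson law of the group sizes appears in [8, Theorem 1.6]. Paisley and Jordan [12, Appendix A3] mark atoms with whole binary vectors to bound a truncation error. Grouping dishes by their first customer underlies [3, 7] and [8, Theorem 1.4]. Our contribution is to combine the two groupings in one stopping rule, which gives all the statements together.

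Section 2 recalls what we need about Poisson processes. Section 3 states and proves the theorem, except for the power-law asymptotics, which are in the appendix. Section 4 is a discussion.

## 2 Poisson Processes and Completely Random Measures

Let $\nu$ be a $\sigma$-finite measure on a measurable space $S$. A random countable family $(x_k)$ in $S$ is a Poisson process with rate $\nu$ if and only if

$$
\mathbb E\prod_k g(x_k)=\exp\Big(-\int(1-g)\,d\nu\Big)\qquad\text{for all measurable } g:S\to(0,1]. \tag{2}
$$

For any random countable family, the expectations on the left determine the law of the counting measure $\sum_k\delta_{x_k}$. These two facts [13, Theorem 3.9 and Proposition 2.10] are all that we quote about point processes.

Let $0<\lambda<\infty$ and let $Q$ be a probability measure. A *batch* with rate $\lambda Q$ consists of the first $N$ terms of an iid sequence with law $Q$, where $N\sim\mathrm{Poisson}(\lambda)$ is independent of the sequence. The union of countably many independent batches, with rates $\lambda_wQ_w$ and sizes $N_w$, satisfies

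$$
\mathbb E\prod_k g(x_k)=\prod_w\mathbb E\Big[\Big(\int g\,dQ_w\Big)^{N_w}\Big]
=\exp\Big(-\sum_w\lambda_w\int(1-g)\,dQ_w\Big). \tag{3}
$$

So if $\nu=\sum_w\lambda_wQ_w$, this union is a Poisson process with rate $\nu$.

If $(u_k,\theta_k)$ is a Poisson process with rate $\Lambda$ on $(0,1)\times\Theta$, then $\sum_k u_k\delta_{\theta_k}$ is the completely random measure with Lévy measure $\Lambda$. We denote its law by $\mathrm{CRM}(\Lambda)$.

## 3 The Stable-beta Process and Its Buffet

Let $H$ be a nonatomic probability measure on $\Theta$. We make the usual assumption that the diagonal of $\Theta\times\Theta$ is measurable, so that equality of two labels is an event. The stable-beta process [2] is $\mu=\sum_ku_k\delta_{\theta_k}\sim\mathrm{CRM}(\Lambda_0)$, where

$$
\Lambda_0(du\times d\theta)=\alpha\,\frac{\Gamma(1+c)}{\Gamma(1-\sigma)\Gamma(c+\sigma)}\,u^{-\sigma-1}(1-u)^{c+\sigma-1}\,du\,H(d\theta). \tag{4}
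$$

The labels $\theta_k$ are almost surely distinct. Indeed, cutting $(0,1)$ into intervals of finite rate and applying (3) realizes them as independent draws from $H$.

Write $P_u$ for the law of an infinite sequence of independent $\mathrm{Bernoulli}(u)$ variables. Given the points $(u_k,\theta_k)$, draw independent sequences $z_k\sim P_{u_k}$ and set

$$
Z_i=\sum_k z_{ki}\,\delta_{\theta_k},\qquad i\ge1. \tag{5}
$$

Thus, given $\mu$, the $Z_i$ are iid Bernoulli processes with mean $\mu$. We call the triple $(u_k,\theta_k,z_k)$ a *dish*. Customer $i$ takes it if $z_{ki}=1$.

For integers $1\le m\le\ell$, define

$$
B_{\ell,m}=\mathrm{Beta}(m-\sigma,\ \ell-m+c+\sigma),\qquad
\lambda(\ell,m)=\alpha\,\frac{\Gamma(1+c)\,\Gamma(m-\sigma)\,\Gamma(\ell-m+c+\sigma)}{\Gamma(1-\sigma)\,\Gamma(c+\sigma)\,\Gamma(\ell+c)}.
$$

Both beta parameters are positive, and $\lambda(j,1)=\alpha_j$. The formula for the beta density gives

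$$
u^m(1-u)^{\ell-m}\,\Lambda_0(du\times d\theta)=\lambda(\ell,m)\,B_{\ell,m}(du)\,H(d\theta). \tag{6}
$$

The product on the left is used in [2] to explain the posterior informally. The lemma below turns it into a proof.

**Theorem.** *Let $\alpha>0$, $0\le\sigma<1$ and $c>-\sigma$, with $H$, $\mu$ and $(Z_i)$ as above. For $n\ge0$, let $\theta_1^*,\dots,\theta_{K_n}^*$ be the distinct atoms of $Z_1,\dots,Z_n$. Let $m_k$ be the number of these $n$ measures with an atom at $\theta_k^*$.*

**(a)** *Given $Z_1,\dots,Z_n$, the measure $\mu$ has the law of $\sum_{k=1}^{K_n}v_k\delta_{\theta_k^*}+\mu'$, where the $v_k\sim B_{n,m_k}$ and $\mu'\sim\mathrm{CRM}((1-u)^n\Lambda_0)$ are all independent.*

**(b)** *The sequence $(Z_i)$ is the IBP of Section 1. Hence that IBP is infinitely exchangeable, with the stable-beta process as its de Finetti measure.*

**(c)** *The joint probability element of $Z_1,\dots,Z_n$, with the dishes unordered, is*

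$$
\exp\Big(-\sum_{j=1}^n\alpha_j\Big)\prod_{k=1}^{K_n}\lambda(n,m_k)\,H(d\theta_k^*). \tag{7}
$$

**(d)** *The measure $\mu$ has the law of $\sum_{j\ge1}\sum_{r=1}^{J_j}v_{jr}\delta_{\psi_{jr}}$, where $J_j\sim\mathrm{Poisson}(\alpha_j)$, $v_{jr}\sim\mathrm{Beta}(1-\sigma,\,j-1+c+\sigma)$ and $\psi_{jr}\sim H$ are all independent.*

**(e)** *Suppose $\sigma>0$, and let $K_{n,m}$ be the number of $k$ with $m_k=m$. As $n\to\infty$, almost surely, for every fixed $m\ge1$,*

$$
\frac{K_n}{n^\sigma}\to C=\frac{\alpha\,\Gamma(1+c)}{\sigma\,\Gamma(c+\sigma)},\qquad
\frac{K_{n,m}}{K_n}\to p_m=\frac{\sigma\,\Gamma(m-\sigma)}{\Gamma(1-\sigma)\,m!}. \tag{8}
$$

*Moreover $\mathbb EK_n\sim Cn^\sigma$, and $p_m\sim\sigma m^{-1-\sigma}/\Gamma(1-\sigma)$ as $m\to\infty$.*

### 3.1 The Decomposition into Batches

Fix $n\ge0$. Read a binary sequence until at least $n$ symbols have been read and at least one of them is a $1$. The possible outcomes form a set $W_n$ containing two kinds of words:

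- the *seen* words, which have length $n$ and contain a $1$;
- the *unseen* words $e_j=0\cdots01$ of length $j$, for $j>n$.

For example, $W_2=\{01,10,11\}\cup\{001,0001,\dots\}$. Every sequence other than $000\cdots$ begins with exactly one word of $W_n$.

For a word $w$ of length $\ell$ with $m\ge1$ ones, put $\lambda_w=\lambda(\ell,m)$. Let $Q_w$ be the law of the following dish $(u,\theta,z)$. Draw $u\sim B_{\ell,m}$, let $z$ be $w$ followed by a sequence with law $P_u$, and draw $\theta\sim H$ independently of $(u,z)$.

**Lemma.** *The dishes have the same law, as a counting measure, as the union of independent batches with rates $\lambda_wQ_w$, $w\in W_n$.*

*Proof.* Let $\nu=\Lambda_0(du\times d\theta)\,P_u(dz)$. Under $P_u$ a sequence begins with $w$ with probability $u^m(1-u)^{\ell-m}$, and its continuation is independent with law $P_u$. By (6), the restriction of $\nu$ to sequences beginning with $w$ is therefore $\lambda_wQ_w$. The zero sequence has $P_u$-probability $0$ because $u>0$. Hence $\nu=\sum_{w\in W_n}\lambda_wQ_w$.

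Averaging over the $z_k$ first, and then applying (2) to the points $(u_k,\theta_k)$, gives

$$
\mathbb E\prod_kg(u_k,\theta_k,z_k)=\mathbb E\prod_k\int g(u_k,\theta_k,z)\,P_{u_k}(dz)=\exp\Big(-\int(1-g)\,d\nu\Big).
$$

By (3), the union of the batches gives the same value. $\square$

The measures $\mu,Z_1,Z_2,\dots$ are sums over the dishes, so we may take them to be built from these batches. Let $N_w$ be the size of batch $w$.

The unseen batches contribute nothing to $Z_1,\dots,Z_n$. A dish in a seen batch $w$ contributes its label to exactly those $Z_i$, $i\le n$, with $w_i=1$. Since labels are distinct, observing $Z_1,\dots,Z_n$ amounts to observing the sizes and labels of the seen batches, up to the order within each batch. These sizes and labels were drawn independently of all the other variables in the construction. Consequently:

> $(\ast)$ Given $Z_1,\dots,Z_n$, the pairs $(u,z)$ of the seen dishes and all the unseen batches are mutually independent, and have the laws with which they were generated.

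In detail, this is immediate given the sizes and the *ordered* labels. The law assigned to a seen dish depends only on its word, which can be read from $Z_1,\dots,Z_n$. The tower property therefore lets us forget the order.

### 3.2 The Posterior

By $(\ast)$, the masses at the $\theta_k^*$ are conditionally independent with laws $B_{n,m_k}$. The rest of $\mu$ comes from the unseen batches, and is independent of these masses and of the observations. By (3) and (6), its points $(u,\theta)$ form a Poisson process with rate

$$
\sum_{j>n}u(1-u)^{j-1}\Lambda_0=(1-u)^n\Lambda_0.
$$

This proves (a). Comparing with (4) shows that $\mu'$ is a stable-beta process with mass parameter $\alpha_{n+1}$, concentration $c+n$, and the same $\sigma$ and $H$.

### 3.3 The Buffet Rules and the Joint Probability

Customer $n+1$ takes the dishes whose $(n+1)$st symbol is $1$. For the seen dish $\theta_k^*$, this symbol is a $\mathrm{Bernoulli}(u)$ variable with $u\sim B_{n,m_k}$. It equals $1$ with probability

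$$
\int u\,B_{n,m_k}(du)=\frac{m_k-\sigma}{n+c}.
$$

Among the unseen dishes, the customer takes exactly the batch $e_{n+1}$. It has $\mathrm{Poisson}(\alpha_{n+1})$ members, with independent labels from $H$. By $(\ast)$, all these choices are conditionally independent.

These are the rules of Section 1, and they hold for every $n\ge0$. So $(Z_i)$ has the law of the IBP. The $Z_i$ are iid given $\mu$, which proves (b). The sequence also determines $\mu$: since $\mathbb E\mu(\Theta)=\mathbb EZ_1(\Theta)=\alpha$, the strong law of large numbers gives $n^{-1}\sum_{i\le n}Z_i(A)\to\mu(A)$ almost surely for each measurable $A$.

For (c), a seen batch $w$ has size $N$ and ordered labels $\theta_1,\dots,\theta_N$ with probability element

$$
\frac{e^{-\lambda_w}}{N!}\prod_{r=1}^N\lambda_w\,H(d\theta_r).
$$

Forgetting the order removes the factor $1/N!$. Multiplying over the seen words gives (7), because by (6)

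$$
\sum_{w\text{ seen}}\lambda_w=\int\big(1-(1-u)^n\big)\,d\Lambda_0=\sum_{j=1}^n\int u(1-u)^{j-1}\,d\Lambda_0=\sum_{j=1}^n\alpha_j. \tag{9}
$$

### 3.4 The Size-biased Construction

Take $n=0$ in the lemma, so that $W_0=\{e_1,e_2,\dots\}$. Batch $e_j$ holds the dishes first taken by customer $j$. It has $\mathrm{Poisson}(\alpha_j)$ members, with independent masses from $B_{j,1}$ and labels from $H$. This is (d).

### 3.5 Power-law Properties

The count $K_{n,m}$ is the sum of $N_w$ over the $\binom nm$ seen words with $m$ ones. Hence $K_{n,1},\dots,K_{n,n}$ are independent. Using (9) for their sum, we have

$$
K_{n,m}\sim\mathrm{Poisson}\Big(\tbinom nm\lambda(n,m)\Big),\qquad K_n\sim\mathrm{Poisson}\Big(\sum_{j=1}^n\alpha_j\Big). \tag{10}
$$

For $\sigma>0$ and fixed $m$, these means grow like $n^\sigma$, and a Poisson tail bound gives (e). The calculation is in the appendix. The number of dishes taken by any one customer is $\mathrm{Poisson}(\alpha)$, by exchangeability.

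## 4 Discussion

The theorem is that of [2], with the power laws in the sharper form studied in [9]. What we offer is the shorter proof. Compared with [10], it removes the extension to priors with fixed atoms, the Bayes update of those atoms, and the iteration over observations. The posterior, the buffet and the size-biased construction become three readings of one lemma, and none is needed to prove another. Compared with [9], the exact laws (10) remove the Poissonization and the transfer back to integer $n$.

The earlier works treat more general models, which accounts for part of their length. The steps listed above, however, remain when their arguments are specialized to the stable-beta process.

As in [2], the base distribution must be nonatomic. This is what makes the labels distinct, so that an observed atom belongs to one dish and reveals its word. The proof therefore does not cover the atomic base distributions that arise in hierarchical models, for which see [8].

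## A Proof of the Power Laws

Let $\sigma>0$. We use the standard consequence of Stirling's formula that $\Gamma(x+a)/\Gamma(x+b)\sim x^{a-b}$ as $x\to\infty$, for fixed $a$ and $b$. It gives the stated asymptotics of $p_m$ at once. Applied to (1), it gives $\alpha_j\sim\sigma Cj^{\sigma-1}$, and summing gives $\mathbb EK_n\sim Cn^\sigma$.

Rearranging the first mean in (10),

$$
\mathbb EK_{n,m}=C\,p_m\,\frac{\Gamma(n+1)}{\Gamma(n+c)}\,\frac{\Gamma(n-m+c+\sigma)}{\Gamma(n-m+1)}\sim C\,p_m\,n^\sigma \tag{11}
$$

whenever $n\to\infty$ and $m/n\to0$, and in particular for fixed $m$.

Let $X\sim\mathrm{Poisson}(a)$ and $t>0$, $t\ne1$. Then $\mathbb Et^X=e^{a(t-1)}$. Markov's inequality applied to $t^X$ bounds $\mathbb P(X\ge ta)$ when $t>1$, and $\mathbb P(X\le ta)$ when $t<1$, by

$$
\exp\big(-a\,(t\log t-t+1)\big),\qquad\text{where } t\log t-t+1>0.
$$

Take $X=K_n$, or $X=K_{n,m}$ with $m$ fixed. The mean is asymptotic to a positive multiple of $n^\sigma$, so these bounds are summable in $n$. The first Borel–Cantelli lemma, applied for all rational $t$ and all $m$, shows that almost surely

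$$
K_n/\mathbb EK_n\to1\qquad\text{and}\qquad K_{n,m}/\mathbb EK_{n,m}\to1\quad\text{for every }m.
$$

This step uses only the law of each count, so it does not matter that the batches were constructed separately for each $n$. Together with the asymptotics of the means, it proves (8) and completes the proof of the theorem. $\square$

The form of Zipf's law derived in [2] also follows. Since the $K_{n,m}$ are independent Poisson variables, given $K_n$ they are multinomial with cell probabilities $\mathbb EK_{n,m}/\mathbb EK_n$. By (11), these probabilities are asymptotic to $\sigma m^{-1-\sigma}/\Gamma(1-\sigma)$ when $m\to\infty$ and $m/n\to0$.
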